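# Feedback can destabilise open networks of infinite server queues with batch Poisson arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the ergodicity of an open network of infinite server queues can be decided one node at a time. The network has finitely many nodes, homogeneous Poisson batch arrivals, independent service times with finite means, and Markov routing or, more generally, subcritical branching. We derive a necessary and sufficient condition for ergodicity that is explicit in the batch size and service time distributions, and involves the routing only through its graph. We then construct an ergodic single queue in which any positive feedback probability makes the occupancy exceed $\exp\{t/(\log t)^6\}$ for all large $t$, almost surely. Its service time has moments of all orders and its batch size has a logarithmic moment. Finally, among batch sizes with a logarithmic moment, we determine which batch size distributions and which service time distributions allow feedback to destroy ergodicity. A power moment for the batch size rules this out, as does an exponential moment for the service time, and neither can be replaced by a weaker moment condition on the same variable.

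## 1 Introduction

An infinite server queue has no capacity to exceed, but large batches can still make it unstable. With exponential service times, the queue is ergodic exactly when the batch size has a logarithmic moment, as shown by Cong [2] and, for Markovian arrivals, by Yajima, Phung-Duc and Masuyama [14]. For the $\mathrm{M}^X/\mathrm{G}/\infty$ queue, the condition is that the longest service time in a batch have finite mean; see [2] and Toyoizumi [13]. Mehra and Taylor [9] treated open networks with multivariate batches. They proved that a network is ergodic if and only if $\mathbb{E}[W]<\infty$, where $W$ is the time taken for a whole batch to leave.

This criterion depends on the distribution of a customer's total time in the network. When the routing has cycles, that distribution is an infinite series of convolutions. Corollaries 4.1.1–4.1.4 of [9] give explicit conditions when the batch size has finite mean, or when the total time has an exponentially or polynomially bounded tail. Subexponential service times can be handled by standard results on random sums [3]. In these regimes, the answer agrees with a *node-wise test*: each node must be ergodic when the batches that can reach it are fed to it directly, and batches that can reach a cycle must have a logarithmic moment.

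The same question arises for branching processes, since a queue with feedback is a subcritical Bellman–Harris process with immigration. The logarithmic moment condition is classical in discrete time [4]. Pakes and Kaplan [10] obtained conditions for a limiting distribution in the age-dependent case, and applied them to batch arrival queues. We are not aware, in either literature, of a necessary and sufficient condition that allows cycles and is explicit for arbitrary service time distributions, or of an example in which the node-wise test fails.

Here, we give both, for the model set out in Section 2. Theorem 3.2 determines the expected occupancy time of a batch up to constants that do not depend on the service time distributions. This yields the ergodicity criterion of Theorem 4.1. Let $m(n)$ denote, up to a factor of two, the expected maximum of $n$ service times at a node. A node that lies on no cycle enters the criterion through $m$, while a node on a cycle enters through
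$$
m^*(n)=\max_{1\le v\le n} m(v)\,\frac{\log(1+n)}{\log(1+v)} .
$$
The reason is that, among $n$ customers, one is likely to go round the cycle of order $\log n/\log v$ times and to draw a service time from the top fraction $1/v$ on every visit.

In Theorem 5.1, we use this mechanism to build an ergodic queue that passes the node-wise test but grows almost exponentially under arbitrarily weak feedback. Networks of single server queues can also be unstable when every node is nominally stable [1, 12], but there the cause is competition for servers. In our example, customers do not interact. Their total time in the system also has moments of all orders, in contrast to the transient $\mathrm{M}/\mathrm{G}/\infty$ queues of Popov [11], whose mean service time is infinite.

Section 6 shows how far the node-wise test can be taken. We characterise the batch size distributions for which it is always correct (Theorem 6.1), and likewise the service time distributions (Theorem 6.2). Power moments of the batch size and exponential tails of the service time, the two types of hypothesis used in [9], turn out to be the exact thresholds among moment conditions on one variable (Corollaries 6.1.1 and 6.2.2). In general, the test becomes sufficient after inserting a factor $\log n/\log\log n$, and no factor of smaller order will do (Corollary 6.2.3).

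Our estimates have antecedents in the theory of independent sums. The function $m^*$ is an analogue of Latała's formula for moments of i.i.d. sums [8]; see also Hitczenko and Montgomery-Smith [5]. The factor $\log n/\log\log n$ parallels the order $p/\log p$ of the best constant in Rosenthal's inequality [6]. We bound maxima by truncating at a quantile, a device of Lai and Robbins [7].

## 2 Model structure

We study a network of $J$ infinite server queues, initially empty, with the following ingredients, all mutually independent.

- Batches arrive at the points $T_1,T_2,\dots$ of a Poisson process of rate $\lambda>0$. They are i.i.d. copies of a vector $\mathbf S=(S_1,\dots,S_J)$ of non-negative integers, where $S_j$ customers enter node $j$.
- Service times at node $k$ are i.i.d. copies of a variable $B_k\ge0$ with $0<\mathbb{E}[B_k]<\infty$ and tail $\bar F_k(t)=\mathbb{P}(B_k>t)$. A new service time is drawn for each visit.
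- A customer completing service at node $k$ is replaced by $\xi_{kl}$ customers at node $l$, for $l=1,\dots,J$. The vector $\boldsymbol\xi_k=(\xi_{k1},\dots,\xi_{kJ})$ is drawn afresh at each completion. The matrix $\mathbf P$ with entries $p_{kl}=\mathbb{E}[\xi_{kl}]$ is finite and has spectral radius less than one.

*Markov routing* is the case $\sum_l\xi_{kl}\le1$, and is an instance of the model of [9]. We allow branching because the proofs are the same. The *feedback queue* is the case $J=1$ of Markov routing, with $p_{11}=p\in(0,1)$.

The *routing graph* has an edge $k\to l$ whenever $p_{kl}>0$. Node $k$ is *accessible* from $j$ if $k=j$ or there is a directed path from $j$ to $k$. It is *cyclic* if it lies on a directed cycle, loops included. Among the nodes accessible from $j$, we write $\mathcal C_j$ for the cyclic ones and $\mathcal A_j$ for the others.

The visits generated by a customer entering node $j$ form a rooted tree. The expected number of visits to node $k$ in generation $d$ is $(\mathbf P^d)_{jk}$, so the tree is finite almost surely. A *line* is a path in such a tree that starts at the root. The occupancy time $W$ of a batch is the largest total service time along a line in any of its trees, with $W=0$ for an empty batch.

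Let $\mathbf N(t)$ be the vector of queue lengths at time $t$. As in [9], the network is *ergodic* if $\mathbf N(t)$ has a proper limiting distribution. For Markov routing, the next lemma is contained in Theorem 4.1 of [9]. We include the standard argument to cover branching.

**Lemma 2.1.** *The network is ergodic if and only if $\mathbb{E}[W]<\infty$.*

*Proof.* Let $\mathbf C_i(s)$ be the contribution of batch $i$ to the queue lengths at time $T_i+s$. It is finite, and it is non-zero exactly when $s$ is less than the occupancy time $W_i$ of that batch. Reversing the Poisson process on $[0,t]$ shows that $\mathbf N(t)$ has the distribution of $\sum_{T_i\le t}\mathbf C_i(T_i)$, which increases to $\sum_i\mathbf C_i(T_i)$. The number of non-zero terms in this series is Poisson with mean $\lambda\int_0^\infty\mathbb{P}(W>s)\,ds=\lambda\mathbb{E}[W]$. The series is therefore almost surely finite if $\mathbb{E}[W]<\infty$, and almost surely has an infinite component otherwise. ∎

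## 3 The expected occupancy time of a batch

Write $\ell(u)=\log(1+u)$. We will use three elementary properties: $u/\ell(u)$ is increasing; $\ell(w)\le\ell(v)+\log(w/v)$ for $w\ge v>0$; and $\ell(v^b)\le b\,\ell(v)$ for $b\ge1$.

For a service time $B$ with tail $\bar F$, define
$$
m(u)=\int_0^\infty\min\{1,u\bar F(t)\}\,dt\quad(u\ge0),\qquad
m^*(u)=\max_{1\le v\le u}m(v)\frac{\ell(u)}{\ell(v)}\quad(u\ge1),\tag{1}
$$
and set $m^*(0)=0$. The function $m$ is non-decreasing, $m(u)/u$ is non-increasing, and $m(1)=\mathbb{E}[B]$. For $q\in[0,1]$,
$$
\tfrac12\min\{1,nq\}\le1-(1-q)^n\le\min\{1,nq\},\tag{2}
$$
so the expected maximum of $n$ independent copies of $B$ lies between $m(n)/2$ and $m(n)$. Directly from (1), for $u\ge1$ and $t\ge0$,
$$
m^*(u)\ge\max\{m(u),\,\mathbb{E}[B]\,\ell(u)\},\tag{3}
$$
$$
m(u)\le t+u\,\mathbb{E}[B;\,B>t].\tag{4}
$$

We also need quantiles. For $u\ge1$, let
$$
a(u)=\inf\{t\ge0:\bar F(t)\le1/u\},\qquad \rho(u)=\sup_{1\le v\le u}\frac{a(v)}{\ell(v)} .
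$$
For $t\ge0$, right continuity shows that $a(u)>t$ if and only if $\bar F(t)>1/u$. Hence $\mathbb{P}(B\ge a(u))\ge1/u$, and $a(e^Y)$ has the distribution of $B$ when $Y$ is a standard exponential variable. The same equivalence and Tonelli's theorem give
$$
m(u)=a(u)+u\,\mathbb{E}\big[(B-a(u))^+\big]=u\int_u^\infty\frac{a(w)}{w^2}\,dw.\tag{5}
$$
A subscript $k$ on $m$, $m^*$, $a$ or $\rho$ means that $B=B_k$.

**Lemma 3.1.** *For $u\ge1$, we have $\ell(u)\rho(u)\le m^*(u)\le3\ell(u)\rho(u)+m(u)$.*

*Proof.* The first inequality holds because $a\le m$. For the second, take $1\le v\le u$ and split the integral for $m(v)$ in (5) at $u$:
$$
m(v)=v\int_v^u\frac{a(w)}{w^2}\,dw+\frac vu\,m(u)
\le\rho(u)\,v\int_v^\infty\frac{\ell(v)+\log(w/v)}{w^2}\,dw+\frac{\ell(v)}{\ell(u)}\,m(u).
$$
The first term on the right equals $\rho(u)(\ell(v)+1)$, which is at most $3\rho(u)\ell(v)$. Multiply by $\ell(u)/\ell(v)$ and maximise over $v$. ∎

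Let $w_j(n)$ be the expected occupancy time of a batch of $n$ customers who all enter at node $j$.

**Theorem 3.2.** (Two-sided estimate) *There are constants $0<c\le C<\infty$, depending only on the distributions of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$, such that for all $j$ and $n$,*
$$
c\,f_j(n)\le w_j(n)\le C f_j(n),\qquad\text{where}\quad f_j(n)=\sum_{k\in\mathcal A_j}m_k(n)+\sum_{k\in\mathcal C_j}m_k^*(n).
$$

*Proof.* All terms vanish when $n=0$, so let $n\ge1$.

*Upper bound.* For a visit $\nu$ to node $k(\nu)$, represent its service time as $B_\nu=a_{k(\nu)}(e^{Y_\nu})$. Here the $Y_\nu$ are i.i.d. standard exponential variables, independent of the trees. For a visit to node $k$,
$$
\min\{B_\nu,a_k(n)\}=a_k\big(\min\{e^{Y_\nu},n\}\big)\le\rho_k(n)\,\ell(e^{Y_\nu})\le\rho_k(n)(1+Y_\nu).
$$
We apply this at cyclic nodes. Any other node occurs at most once on a line, and there we bound the minimum by $a_k(n)$. Let $\Gamma$ be the maximum of $\sum_\nu(1+Y_\nu)$ over all lines of the batch. Then
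$$
W\le\sum_{k\in\mathcal A_j}a_k(n)+\Gamma\sum_{k\in\mathcal C_j}\rho_k(n)+\sum_\nu\big(B_\nu-a_{k(\nu)}(n)\big)^+,\tag{6}
$$
where the last sum runs over all visits of the batch.

Put $\mathbf G=\sum_{d\ge0}\mathbf P^d$. By (5), the last sum in (6) has expectation
$$
\sum_k n\,G_{jk}\,\mathbb{E}\big[(B_k-a_k(n))^+\big]\le\sum_{k\in\mathcal A_j\cup\mathcal C_j}G_{jk}\,m_k(n).
$$

To bound $\Gamma$, choose $\theta\in(0,1)$ so small that $b\mathbf P$ has spectral radius less than one, where $b=\mathbb{E}[e^{\theta(1+Y)}]=e^\theta/(1-\theta)$. Bounding the maximum over lines by a sum gives
$$
\mathbb{E}\big[e^{\theta\Gamma}\big]\le n\sum_{d\ge0}b^{d+1}\sum_k(\mathbf P^d)_{jk}\le Kn,
$$
with $K$ depending only on $\mathbf P$. By Jensen's inequality, $\mathbb{E}[\Gamma]\le\theta^{-1}\log(Kn)$, which is at most a constant multiple of $\ell(n)$. The upper bound follows on taking expectations in (6), since $a_k\le m_k\le m_k^*$ and $\ell\rho_k\le m_k^*$.

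*Lower bound.* Given a walk from $j$ in the routing graph, we try to follow it in a customer's tree, always moving to the first successor at the next node of the walk. This succeeds with probability equal to the product of $\mathbb{P}(\xi_{kl}\ge1)$ over the steps $k\to l$ of the walk. Success is independent of the service times. Fix $\kappa\in(0,1)$ that bounds this product from below for all walks of at most $J$ steps.

Let $k$ be accessible from $j$. Following a shortest path to $k$ shows that each tree lasts longer than $t$ with probability at least $\kappa\bar F_k(t)$. The $n$ trees are independent, so (2) gives
$$
w_j(n)\ge\tfrac12m_k(\kappa n)\ge\tfrac\kappa2\,m_k(n).\tag{7}
$$

Now let $k\in\mathcal C_j$ and $1\le v\le n$. Put $A=1+\log(1/\kappa)/\log2$, so that $\log(v/\kappa)\le A\ell(v)$, and set
$$
y=\frac{\ell(n)}{A\,\ell(v)}.
$$
If $y<1$, then $y\,a_k(v)\le m_k(n)\le2w_j(n)/\kappa$ by (7).

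If $y\ge1$, let $r=\lfloor y\rfloor\ge y/2$. Follow a shortest path to $k$, and then a shortest cycle through $k$ a further $r-1$ times. The probability that this line exists, and that each of its $r$ services at $k$ lasts at least $a_k(v)$, is at least
$$
(\kappa/v)^r\ge e^{-A\ell(v)y}=\frac1{n+1}.
$$
This happens in at least one of the $n$ trees with probability at least $1-(1+1/n)^{-n}\ge1/2$. Hence $w_j(n)\ge r\,a_k(v)/2\ge y\,a_k(v)/4$.

In both cases, $y\,a_k(v)\le4w_j(n)/\kappa$. Taking the supremum over $v$ gives $\ell(n)\rho_k(n)\le4Aw_j(n)/\kappa$. By Lemma 3.1 and (7),
$$
m_k^*(n)\le\frac{12A+2}{\kappa}\,w_j(n).
$$
Summing this over $k\in\mathcal C_j$, and (7) over $k\in\mathcal A_j$, completes the proof. ∎

## 4 Necessary and sufficient conditions for ergodicity

We can now state the criterion of [9] in terms of the service time distributions at individual nodes.

**Theorem 4.1.** (Explicit criterion) *The network of Section 2 is ergodic if and only if, for every $j$,*
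$$
\mathbb{E}[m_k(S_j)]<\infty\ \text{ for all }k\in\mathcal A_j
\qquad\text{and}\qquad
\mathbb{E}[m_k^*(S_j)]<\infty\ \text{ for all }k\in\mathcal C_j .
$$

*Proof.* The occupancy time of a batch is the maximum of the occupancy times of its $J$ components. Conditioning on $\mathbf S$ gives
$$
\max_j\mathbb{E}[w_j(S_j)]\le\mathbb{E}[W]\le\sum_j\mathbb{E}[w_j(S_j)].
$$
Now apply Theorem 3.2 and Lemma 2.1. ∎

**Corollary 4.1.1.** *For given service time distributions, ergodicity depends on $\mathbf S$ only through its marginal distributions, and on the routing only through its graph. In particular, a feedback queue is ergodic either for every $p\in(0,1)$ or for none.*

We say that a network passes the *node-wise test* if, for every $j$,

- **(N1)** $\mathbb{E}[m_k(S_j)]<\infty$ for every $k$ accessible from $j$;
- **(N2)** $\mathbb{E}[\ell(S_j)]<\infty$ if $\mathcal C_j$ is non-empty.

Condition (N1) says that the $\mathrm{M}^X/\mathrm{G}/\infty$ queue with batch size $S_j$ and service time $B_k$ is ergodic. Condition (N2) is the logarithmic moment condition of [2, 9, 14].

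For a univariate batch size $S$ and a service time $B$, we call the pair $(S,B)$ *fragile* if
$$
\mathbb{E}[m(S)+\ell(S)]<\infty\qquad\text{and}\qquad\mathbb{E}[m^*(S)]=\infty .
$$
Equivalently, $S$ has a logarithmic moment and the single queue is ergodic without feedback, but it is not ergodic for any feedback probability $p\in(0,1)$. Theorem 4.1 and (3) give the following.

**Corollary 4.1.2.** *Every ergodic network passes the node-wise test. A network that passes the test fails to be ergodic if and only if $(S_j,B_k)$ is fragile for some $j$ and some $k\in\mathcal C_j$. In particular, the test is exact when the routing graph has no cycles.*

## 5 A queue that is destabilised by feedback

We next show that fragile pairs exist, and that the resulting instability can be severe. For $i\ge1$, let $x_i=(i!)^3$. Let $B$ take values in $\{x_1,x_2,\dots\}$, and define the distributions of $B$ and $S$ by
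$$
\mathbb{P}(B\ge x_{i+1})=4^{-x_i},\qquad
\mathbb{P}(S=2^{x_i})=\frac{\gamma}{i^2x_i}\qquad(i\ge1),\tag{8}
$$
where $\gamma$ is a normalising constant.

**Theorem 5.1.** (Destabilisation by feedback) *Let $B$ and $S$ be given by (8), and let $\lambda>0$.*

1. *We have $\mathbb{E}[\log(1+S)]<\infty$, and $\mathbb{E}[\exp(B^\beta)]<\infty$ for every $\beta\in(0,1)$.*
2. *The queue without feedback is ergodic. So is every network without cycles in which each $B_k$ is distributed as $B$, and each $S_j$ is zero or distributed as $S$.*
3. *For every feedback probability $p\in(0,1)$, almost surely*
$$
N(t)\ge\exp\{t/(\log t)^6\}\quad\text{for all sufficiently large }t.
$$

*Proof.* Since $\ell(2^{x_i})\le2x_i$, we have $\mathbb{E}[\ell(S)]\le2\gamma\sum_ii^{-2}<\infty$. Also $x_{i+1}^\beta=(i+1)^{3\beta}x_i^\beta=o(x_i)$, so
$$
\mathbb{E}[\exp(B^\beta)]\le e+\sum_{i\ge1}\exp(x_{i+1}^\beta)\,4^{-x_i}<\infty .
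$$
This proves part 1.

By (4) with $t=x_i$,
$$
m(2^{x_i})\le x_i+2^{x_i}\sum_{l\ge i}x_{l+1}4^{-x_l}\le x_i+\sum_{l\ge1}x_{l+1}2^{-x_l}=x_i+O(1).
$$
Thus $\mathbb{E}[m(S)]<\infty$, and part 2 follows from Theorem 4.1.

For part 3, we show that every large time is covered by a batch with many long-staying customers. For $i\ge2$, put
$$
r_i=\lfloor i^3/8\rfloor,\qquad D_i=r_ix_i .
$$
A customer stays for at least $D_i$ if it receives at least $r_i$ services and each of the first $r_i$ lasts at least $x_i$. We have $r_ix_{i-1}\le x_i/8$ and $r_i=o(x_i)$. For large $i$, this event therefore has probability
$$
p^{r_i-1}\,4^{-r_ix_{i-1}}\ge p^{r_i-1}\,2^{-x_i/4}\ge2^{-x_i/2}.
$$

Call a batch *$i$-persistent* if it has size $2^{x_i}$ and at least $2^{x_i/4}$ of its customers stay for at least $D_i$. In a batch of this size, the number who stay that long is binomial with mean at least $2^{x_i/2}$. By Chebyshev's inequality, such a batch is $i$-persistent with probability at least $1/2$ for large $i$. The $i$-persistent batches then arrive in a Poisson process of rate at least $\lambda\gamma/(2i^2x_i)$.

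Cover $(0,D_{i+1}]$ by the intervals $(sD_i/2,(s+1)D_i/2]$ with integer $0\le s<2D_{i+1}/D_i$. There are $O(i^3)$ of them. The probability that at least one contains no $i$-persistent arrival is at most
$$
O(i^3)\exp\Big\{-\frac{\lambda\gamma r_i}{4i^2}\Big\}.
$$
This is summable, because $r_i/i^2\sim i/8$. By the Borel–Cantelli lemma, almost surely, for all large $i$ each of the intervals contains an $i$-persistent arrival.

Take such an $i$ and any $t\in[D_i,D_{i+1}]$. The window $(t-D_i,t]$ contains one of the intervals, so $N(t)\ge2^{x_i/4}$. Moreover $t\le D_{i+1}\le(i+1)^6x_i/8$, and $\log t\ge\log x_i\ge i+1$ for $i\ge3$. Hence
$$
\log N(t)\ge\frac{\log2}{4}\,x_i\ge\frac{(2\log2)\,t}{(i+1)^6}\ge\frac{t}{(\log t)^6}.
$$
The intervals $[D_i,D_{i+1}]$ cover all large times, which proves part 3. ∎

This growth is nearly the fastest possible. Under a logarithmic moment, the Borel–Cantelli lemma shows that the $i$th batch has size at most $e^{o(i)}$, so only $e^{o(t)}$ customers arrive by time $t$.

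Fragility does not depend on $B$ being discrete. Let $U$ be uniform on $(0,1)$ and independent of $B$. Then $UB$ has a non-increasing density, and $\bar F(2t)/2\le\mathbb{P}(UB>t)\le\bar F(t)$. Replacing $B$ by $UB$ changes $m$ and $m^*$ by a factor of at most four, so $(S,UB)$ is also fragile.

## 6 The limits of the node-wise test

By Corollary 4.1.2, a condition that excludes fragile pairs makes the node-wise test exact for every routing. We now find the exact conditions on each member of the pair.

### 6.1 Batch sizes

For a batch size $S$ with $\mathbb{P}(S\ge1)>0$ and for $v\ge1$, put
$$
\varphi(v)=\mathbb{E}[\min\{1,S/v\}],\qquad
R(v)=\frac{\mathbb{E}[\ell(S);\,S>v]}{\ell(v)\,\varphi(v)} .
$$
Note that
$$
\varphi(v)\ge\max\{\mathbb{P}(S>v),\ \mathbb{P}(S\ge1)/v\}.\tag{9}
$$

**Theorem 6.1.** (Fragile batch sizes) *Suppose $\mathbb{P}(S\ge1)>0$ and $\mathbb{E}[\ell(S)]<\infty$. There is a service time $B$ such that $(S,B)$ is fragile if and only if $R$ is unbounded.*

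*Proof.* Let $e_v(u)=\min\{1,u/v\}$ for $v\ge1$, and let $e_\infty=0$. Define $e_v^*$ from $e_v$ as $m^*$ is defined from $m$. The ratio $e_v(w)/\ell(w)$ increases for $w\le v$ and decreases for $w\ge v$. Hence $e_v^*(n)=n/v$ for $n\le v$, and $e_v^*(n)=\ell(n)/\ell(v)$ for $n>v$. It follows that
$$
R(v)\varphi(v)\le\mathbb{E}[e_v^*(S)]\le(1+R(v))\,\varphi(v).\tag{10}
$$

For any service time, (1) gives
$$
m(u)=\int_0^\infty e_{1/\bar F(t)}(u)\,dt,\qquad\text{and so}\qquad m^*(n)\le\int_0^\infty e^*_{1/\bar F(t)}(n)\,dt .
$$
By (10) and Tonelli's theorem, $\mathbb{E}[m^*(S)]\le(1+\sup R)\,\mathbb{E}[m(S)]$. Thus no pair $(S,B)$ is fragile if $R$ is bounded.

Suppose that $R$ is unbounded. By (9), it is bounded on bounded sets, so there are $1<v_1<v_2<\cdots$ tending to infinity with $R(v_i)\ge4^i$. Set $\tau_i=2^{-i}/\varphi(v_i)$. Let $\bar F$ equal $1$ on $[0,1)$, and then take the values $1/v_1,1/v_2,\dots$ on consecutive left-closed, right-open intervals of lengths $\tau_1,\tau_2,\dots$. If these lengths have a finite sum, let $\bar F$ vanish thereafter. This is the tail of a distribution, and
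$$
m=e_1+\sum_{i\ge1}\tau_i\,e_{v_i}.
$$
Therefore $\mathbb{E}[m(S)]\le2$, which also gives $\mathbb{E}[B]=m(1)\le2/\mathbb{P}(S\ge1)<\infty$. On the other hand, $m^*\ge\tau_ie_{v_i}^*$, so (10) gives $\mathbb{E}[m^*(S)]\ge2^i$ for every $i$. The pair is fragile. ∎

**Corollary 6.1.1.** *Let $\psi\ge1$ be a non-decreasing function on the non-negative integers. There is a fragile pair with $\mathbb{E}[\psi(S)]<\infty$ if and only if*
$$
\liminf_{n\to\infty}\frac{\log\psi(n)}{\log n}=0 .
$$
*In particular, if $\mathbb{E}[(S_1+\dots+S_J)^\varepsilon]<\infty$ for some $\varepsilon>0$, then the network is ergodic if and only if (N1) holds.*

*Proof.* If the lower limit is positive and $\mathbb{E}[\psi(S)]<\infty$, then $\mathbb{E}[S^\varepsilon]<\infty$ for some $\varepsilon\in(0,1]$. We may assume $\mathbb{P}(S\ge1)>0$. Put $b=2/\varepsilon$. For $s\le v^b$, we have $\ell(s)\le b\,\ell(v)$. For $s>v^b$, we have $\ell(s)\le b\,s^{\varepsilon/2}\le b\,s^\varepsilon/v$. Hence
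$$
\mathbb{E}[\ell(S);\,S>v]\le b\,\ell(v)\,\mathbb{P}(S>v)+b\,\mathbb{E}[S^\varepsilon]/v .
$$
By (9), $R$ is bounded, so $S$ belongs to no fragile pair. The statement about networks follows from Corollary 4.1.2, since (N2) holds automatically.

Suppose that the lower limit is zero. Starting from $n_0=1$, choose integers $n_i>n_{i-1}$ such that
$$
\ell(n_i)\ge(i+1)\,\ell(v_i),\qquad\text{where}\quad
\pi_i=\frac{2^{-i}}{\psi(n_i)\ell(n_i)},\quad v_i=\frac{n_{i-1}}{\pi_i}.
$$
This is possible because, for fixed $i$ and $n_{i-1}$, we have $\ell(v_i)=\log\psi(n_i)+\log\ell(n_i)+O(1)$, which is $o(\log n_i)$ along a subsequence.

Let $\mathbb{P}(S=n_i)=\pi_i\le2^{-i}$ for $i\ge1$, with the remaining mass at $1$. Then $\mathbb{E}[\psi(S)]$ and $\mathbb{E}[\ell(S)]$ are finite. Since $\pi_{i+1}\le\pi_i/2$,
$$
\varphi(v_i)\le\frac{n_{i-1}}{v_i}+\sum_{l\ge i}\pi_l\le3\pi_i .
$$
As $n_i>v_i$, we obtain $R(v_i)\ge\ell(n_i)/(3\ell(v_i))\ge(i+1)/3$. Theorem 6.1 now supplies a fragile pair. ∎

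A batch size need not have an irregular tail to belong to a fragile pair. If $\mathbb{P}(S>v)$ is slowly varying, then Karamata's theorem gives $\varphi(v)=v^{-1}\int_0^v\mathbb{P}(S>s)\,ds\sim\mathbb{P}(S>v)$. Integration by parts then yields
$$
R(v)\sim1+\frac{1}{\ell(v)\,\mathbb{P}(S>v)}\int_v^\infty\frac{\mathbb{P}(S>s)}{1+s}\,ds .
$$
For $\mathbb{P}(S>v)\sim(\log v)^{-\alpha}$ with $\alpha>1$, this tends to $\alpha/(\alpha-1)$, and feedback never destroys ergodicity. For $\mathbb{P}(S>v)\sim(\log v)^{-1}(\log\log v)^{-2}$, it is asymptotic to $\log\log v$, and some service time makes the pair fragile.

### 6.2 Service times

For a service time $B$ and $n\ge1$, put
$$
\Delta(n)=\frac{m^*(n)}{m(n)+\ell(n)} .
$$

**Theorem 6.2.** (Fragile service times) *There is a batch size $S$ such that $(S,B)$ is fragile if and only if $\Delta$ is unbounded. More generally, for any function $h\ge1$, there is such an $S$ with $\mathbb{E}[h(S)(m(S)+\ell(S))]<\infty$ if and only if $\Delta/h$ is unbounded.*

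*Proof.* If $\Delta/h$ is bounded, the stated moment condition implies $\mathbb{E}[m^*(S)]<\infty$. Otherwise, choose distinct $n_i\ge1$ with $\Delta(n_i)\ge2^ih(n_i)$. Take $\mathbb{P}(S=n_i)$ proportional to the summable weights
$$
\frac{2^{-i}}{h(n_i)\,(m(n_i)+\ell(n_i))}.
$$
Then the moment condition holds and $\mathbb{E}[m^*(S)]=\infty$. The first assertion is the case $h=1$. ∎

The next corollary explains why the effect is not seen with the usual service time distributions. Its second hypothesis holds for all subexponential distributions, including the Pareto, lognormal and heavy-tailed Weibull distributions [3].

**Corollary 6.2.1.** *Let $B'$ be an independent copy of $B$. Then $B$ belongs to no fragile pair if either*

1. *$\mathbb{E}[e^{\delta B}]<\infty$ for some $\delta>0$; or*
2. *$\mathbb{P}(B+B'>t)\le K\bar F(t)$ for some $K\ge1$ and all real $t$.*

*Proof.* In the first case, $\bar F(t)=O(e^{-\delta t})$. By (1), $m(u)=O(\ell(u))$ on $[1,\infty)$, and therefore $m^*(u)=O(\ell(u))$.

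In the second case, we argue as in Kesten's bound [3]. Conditioning on the last summand and using induction shows that a sum of $r$ independent copies of $B$ has tail at most $K^{r-1}\bar F$. In the feedback queue with $p=1/(2K)$, a customer's total time therefore has tail at most $\sum_{r\ge1}(pK)^{r-1}\bar F=2\bar F$. By (2), $w_1(n)\le m(2n)\le2m(n)$. The lower bound of Theorem 3.2 now gives $m^*(n)=O(m(n))$. In both cases, $\Delta$ is bounded. ∎

**Corollary 6.2.2.** *Let $\chi\ge1$ be a non-decreasing function on $[0,\infty)$. There is a fragile pair with $\mathbb{E}[\chi(B)]<\infty$ if and only if*
$$
\liminf_{t\to\infty}\frac{\log\chi(t)}{t}=0 .
$$

*Proof.* If the lower limit is positive, apply part 1 of Corollary 6.2.1.

Otherwise, let $t_0=1$ and choose integers $t_i\ge2^{t_{i-1}}$ such that $\log\chi(t_i)/t_i\to0$. For $i\ge1$, put
$$
v_i=t_i^3\chi(t_i),\qquad n_i=2^{t_i}.
$$
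Then $\ell(v_i)=o(\ell(n_i))$, so $v_i\le n_i$ for large $i$. Let $B$ take values in $\{t_0,t_1,\dots\}$, with $\mathbb{P}(B\ge t_i)=1/v_i$ for $i\ge1$. We have
$$
\mathbb{E}[B^2\chi(B)]\le\chi(1)+\sum_{i\ge1}t_i^{-1}<\infty .
$$
By (4) and the inequality $n_i\le t_{i+1}$,
$$
m(n_i)\le t_i+n_i\,\mathbb{E}[B;\,B\ge t_{i+1}]\le t_i+\mathbb{E}[B^2].
$$
Thus $m(n_i)+\ell(n_i)\le2t_i$ for large $i$. Since $\bar F\ge1/v_i$ on $[0,t_i)$, we also have $m(v_i)\ge t_i$. Taking $v=v_i$ in (1) gives
$$
\Delta(n_i)\ge\frac{\ell(n_i)}{2\,\ell(v_i)}\qquad\text{for large }i.\tag{11}
$$
The right side tends to infinity, so Theorem 6.2 applies. ∎

Finally, we determine how much the node-wise test must be strengthened to become sufficient for all distributions. Put $g(0)=1$ and, for $n\ge1$,
$$
g(n)=\frac{\ell(n)}{\ell(\ell(n))}\sim\frac{\log n}{\log\log n}.
$$

**Corollary 6.2.3.** *A network satisfying (N1) is ergodic if*
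$$
\mathbb{E}\big[g(S_j)\,(m_k(S_j)+\ell(S_j))\big]<\infty\qquad\text{for all }j\text{ and all }k\in\mathcal C_j .
$$
*This statement becomes false, already for the feedback queue, if $g$ is replaced by any function $h\ge1$ with $h(n)=o(g(n))$.*

*Proof.* Let $1\le v\le n$ and write $L=\ell(n)$. If $v\ge L$, then $m(v)L/\ell(v)\le m(n)\,g(n)$. If $v<L$, then $m(v)\le v\,\mathbb{E}[B]$ and $v/\ell(v)\le g(n)$, so $m(v)L/\ell(v)\le\mathbb{E}[B]\,L\,g(n)$. Hence
$$
m^*(n)\le g(n)\max\{m(n),\ \mathbb{E}[B]\,\ell(n)\},
$$
and sufficiency follows from Theorem 4.1.

For the second statement, take the service time constructed in Corollary 6.2.2 with $\chi=1$. Then $\ell(v_i)\sim3\log t_i\sim3\,\ell(\ell(n_i))$, so (11) gives $\Delta(n_i)\ge g(n_i)/7$ for large $i$. Thus $\Delta/h$ is unbounded whenever $h=o(g)$, and Theorem 6.2 supplies the required batch size. ∎

## 7 Conclusion

We have determined how far the explicit ergodicity conditions of [9] extend for networks with Markov routing or subcritical branching. Theorem 4.1 gives a criterion for arbitrary service time distributions with finite means, in which nodes on cycles contribute $m^*$ in place of $m$. Theorem 5.1 shows that the distinction cannot be removed, since arbitrarily weak feedback can turn an ergodic queue into one that grows almost exponentially. Theorems 6.1 and 6.2 identify the batch size and service time distributions for which ergodicity can always be decided node by node.
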